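# Large Errors of Mode Estimators with Rough Kernels

Claude

*Autonomous unpublished manuscript*

**Summary.** A unique nondegenerate mode is estimated with a compactly supported kernel whose mean-square oscillation has exponent $2-\alpha$, $0<\alpha<2$. We consider errors, net of bias, that are large compared with the usual fluctuations but small compared with the bandwidth. We find their logarithmic probability and show that, when one occurs, the density estimate is asymptotically flat on an interval. For $\alpha\le1$ the rate has a closed form, and this plateau covers the last fraction $2\alpha/(1+\alpha)$ of the way from the true mode to the false one. For $\alpha>1$ the plateau surrounds the true mode and the false mode is a detached spike. The limit law is that of the maximizer of fractional Brownian motion minus a parabola, and its logarithmic tail is found to two terms. This corrects a formula of Eddy (1982) and extends the Airy term of Groeneboom (1989) to every Hurst index.

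## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $f$ with mode $\theta$. For a kernel $K$ and a bandwidth $a_n$ put
$$f_n(t)=\frac1{na_n}\sum_{i=1}^nK\Big(\frac{t-X_i}{a_n}\Big),$$
and estimate $\theta$ by a maximizer $\theta_n$ of $f_n$. Parzen (1962) obtained a normal limit for smooth kernels, and Chernoff (1964) a non-normal limit for the uniform kernel.

Eddy (1982) connected these results through a roughness index $\alpha$, for which
$$\int[K(x+h)-K(x)]^2dx\sim V|h|^{2-\alpha}\qquad(h\to0),\quad V>0.\tag{1.1}$$
The kernel proportional to $(1-x^2)_+^\nu$, $0\le\nu<\frac12$, has $\alpha=1-2\nu$. Values $\alpha>1$ require unbounded variation. For $0\le\alpha\le1$ Eddy showed that $f_n$, magnified near $\theta$, converges to a parabola plus a Gaussian process. By polarization of (1.1), that process is a multiple of two-sided fractional Brownian motion $B$, with covariance
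$$r(s,t)=\tfrac12\big(|s|^{2H}+|t|^{2H}-|t-s|^{2H}\big),\qquad H=1-\alpha/2.$$
The scale of the error and the standardized limit variable are
$$b_n=\Big(\frac{4Vf(\theta)}{f''(\theta)^2\,na_n^{3-\alpha}}\Big)^{1/(2+\alpha)},\qquad T=\arg\max_t\{B(t)-t^2\}.$$
The maximizer $T$ is almost surely unique (Kim and Pollard (1990), Lemma 2.6).

Eddy (Sect. 3) argued that $-\log P(T>x)$ behaves like $8(2-\alpha)^{-2}x^{2+\alpha}$. The argument needs $t^{-H}B(t)$ to converge as $t\to\infty$, but for $\alpha>0$ this process is stationary in $\log t$ and has no limit. For $\alpha=1$ the exact solution of Groeneboom (1989) gives instead
$$\log P(T>x)=-\tfrac23x^3-2^{1/3}|\zeta|x+O(\log x),\tag{1.2}$$
where $\zeta$ is the largest zero of the Airy function. For general $\alpha$, Molchan (1997) proved, in the setting of Burgers turbulence, that $x^{2+\alpha}$ is the right order. Valageas (2009) studied related tails by formal saddle-point methods. Moderate deviations are known for smooth kernels (Mokkadem and Pelletier (2005)) and for monotone density estimation, where the limit is Brownian (Gao, Xiong and Zhao (2018)).

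This paper asks what the density estimate looks like when its mode is badly wrong. The answer also supplies the correct tail. Section 2 solves an obstacle problem for the most likely shape. For $0<\alpha\le1$ its cost is
$$I_\alpha=\frac{4\sqrt\pi\,\alpha^\alpha}{(4-\alpha^2)(1+\alpha)^{1+\alpha}\,\Gamma(1+\frac\alpha2)\,\Gamma(\frac{3-\alpha}2)}.\tag{1.3}$$
As $\alpha\to0$ this tends to Eddy's value 2. At $\alpha=\frac12$ and $\alpha=1$ it equals about $0.886$ and exactly $\frac23$, where his formula gives $3.56$ and $8$.

Section 3 proves, under regularity conditions stated there, that this shape and cost govern errors of $\theta_n$ throughout the range between $b_n$ and $a_n$. Section 4 proves that the next term of $\log P(T>x)$ is asymptotic to a negative constant times $x^{(2+\alpha)/(4-\alpha)}$, and identifies the constant.

Two other lines of work are close. Mandjes, Mannersalo, Norros and van Uitert (2006) studied the most likely path of $B$ above a straight line, and found that the contact set changes form at $H=\frac12$. Wu, Chakrabarty and Samorodnitsky (2019) and Dębicki, Hashorva and Novikov (2026) studied the order of the second term in the probability that a rough Gaussian process stays above a high level. Here the barrier is curved, the path is pinned to it at one end, and the second term is found with its constant.

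The letters $c,C$ denote positive constants that may change from line to line.

## 2. The Most Likely Shape

Let $\mathcal H$ be the Cameron–Martin space of $B$ and put $\psi(t)=2t-t^2$. For $s>0$ and $h\in\mathcal H$ define
$$h_s(t)=s^{-2}[h(s)-h(s-st)].$$
Self-similarity and stationarity of increments show that $h\mapsto h_s$ is a bijection of $\mathcal H$ with $\|h_s\|=s^{H-2}\|h\|$. The function $h(t)-t^2$ is maximal at $s$ exactly when $h_s\ge\psi$. So we seek the element of least norm lying above $\psi$.

**Theorem 2.1.** *Let $0<\alpha<2$. There are numbers $0\le p<q<2$ and a function $\rho$, positive and continuous on $(p,q)$ and zero elsewhere, with the following properties. First, $\int t^\kappa\rho(t)dt<\infty$ for some $\kappa<H$. Second, if*
$$g(t)=\int r(t,s)\rho(s)\,ds,\qquad v=g-\psi,$$
*then $v=0$ on $\{0\}\cup[p,q]$ and $v>0$ elsewhere. The function $g$ is the unique element of least norm in $\{h\in\mathcal H:h\ge\psi\text{ on }[0,2]\}$. Write $I_\alpha=\frac12\|g\|^2=\frac12\int\psi\rho$.*

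*(i) If $\alpha\le1$, then $p=0$, $q=2\alpha/(1+\alpha)$, $I_\alpha$ is given by (1.3), and*
$$\rho(t)=\frac{2\,t^{(\alpha-3)/2}(q-t)^{(\alpha-1)/2}(t+1-q)}{(2-\alpha)\Gamma(\frac{1+\alpha}2)\Gamma(\frac{3-\alpha}2)}.$$

*(ii) If $\alpha>1$, then $0<p<1<q$ and, with $\nu=\frac12-H$ and some $\xi\in(0,p)$,*
$$\rho(t)=\frac{\sin\pi\nu}{\pi\nu H}\,[(t-p)(q-t)]^\nu\,(1-\xi/t).$$

*Proof.* Suppose $\rho$ has been constructed. Then $g\in\mathcal H$ and $\langle g,h\rangle=\int h\rho$. Since $g>0$ on $(0,\infty)$, necessarily $q<2$. If $h\ge\psi$ on $[p,q]$, then $\langle g,h-g\rangle\ge0$, so
$$\|h\|^2\ge\|g\|^2+\|h-g\|^2.$$
It remains to construct $\rho$.

For $\alpha=1$ take $\rho=2$ on $(0,1)$. Then $g=0$ on $(-\infty,0]$, $g=\psi$ on $[0,1]$, and $g=1$ on $[1,\infty)$.

Next let $\alpha<1$, and put $\omega(s)=[s(q-s)]^{(\alpha-1)/2}$ and $c_\alpha=\pi/\cos(\pi\alpha/2)$. The first two Gegenbauer relations of Pólya and Szegő (1931) state that, for $0\le t\le q$,
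$$\int_0^q\frac{\omega(s)\,ds}{|t-s|^\alpha}=c_\alpha,\qquad\int_0^q\frac{(s-q/2)\omega(s)\,ds}{|t-s|^\alpha}=\alpha c_\alpha(t-q/2).$$
Let $\phi(s)=A(q-s)\omega(s)$, where $\alpha H(2H-1)c_\alpha A=2$. The function in (i) is $\rho=-\phi'$, and any $\kappa>H-\frac12$ satisfies the integrability condition. Integration by parts gives
$$g'(t)=H(2H-1)\int_0^q|t-s|^{-\alpha}\phi(s)\,ds.$$
On $[0,q]$ this equals $H(2H-1)c_\alpha A[(1+\alpha)q/2-\alpha t]=2-2t$, so $v=0$ there. For $t<0$ we have $g'(t)<g'(0)=2<\psi'(t)$, so $v>0$. For $t>q$,
$$g''(t)=-\alpha H(2H-1)\int_0^q(t-s)^{-\alpha-1}\phi(s)\,ds$$
is strictly increasing, and a beta integral gives $g''(q+)=-2$. Thus $v''>0$ beyond $q$. As $v(q)=v'(q)=0$, it follows that $v>0$ there. Finally,
$$I_\alpha=\int_0^q(1-s)\phi(s)\,ds=\frac{2Aq^{1+\alpha}}{2+\alpha}\,\frac{\Gamma(\frac{1+\alpha}2)\Gamma(\frac{3+\alpha}2)}{\Gamma(2+\alpha)},$$
which is (1.3) by the reflection and duplication formulas.

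Now let $\alpha>1$. For $0<u<1$ put $w(s)=[(s-u)(1-s)]_+$, and define
$$\mathcal L\varphi(t)=\int[\varphi(t)-\varphi(s)]\,|t-s|^{-1-2\nu}ds,\qquad c_\nu=\pi/\sin\pi\nu.$$
Getoor (1961) showed that $\mathcal L(w^\nu)=c_\nu$ on $(u,1)$, and the same holds for any interval. The Kelvin transform $\varphi^*(s)=|s|^{2\nu-1}\varphi(1/s)$ satisfies $\mathcal L\varphi^*(t)=|t|^{-1-2\nu}\mathcal L\varphi(1/t)$ (Bogdan and Żak (2006)). Applied to Getoor's function on $(1,1/u)$, it gives $\mathcal L(w^\nu/s)=c_\nu u^\nu t^{-1-2\nu}$ on $(u,1)$.

Set
$$\rho_u=w^\nu(1-\xi/s),\qquad\xi=\xi(u)=\frac{\int w^\nu}{c_\nu u^\nu+\int w^\nu/s},$$
so that $m=\int\rho_u=c_\nu\xi u^\nu$. The function $g_u=\int r(\cdot,s)\rho_u(s)ds$ is $C^1$ on $(0,\infty)$. Away from $u$ and $1$ it satisfies
$$g_u''(t)=-2H\nu\,[\mathcal L\rho_u(t)+mt^{-1-2\nu}].$$
On $(u,1)$ the right side is the constant $-2\tau$, where $\tau=H\nu c_\nu$. Hence $g_u$ agrees there with a quadratic polynomial $P_u$. The difference $v_u=g_u-P_u$ vanishes with its derivative at $u$ and at $1$. For positive $t\notin[u,1]$,
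$$t^{1+2\nu}v_u''(t)=2\tau t^{1+2\nu}+2H\nu\Big[\int|1-s/t|^{-1-2\nu}\rho_u(s)\,ds-m\Big].\tag{2.1}$$
If $\xi\le u$, then $\rho_u\ge0$. In that case (2.1) is positive for $t>1$, and on $(0,u)$ it is strictly increasing and initially negative.

We choose $u$ so that $v_u(0)=0$. As $u\to1$, both $\xi$ and $\sup|\rho_u|$ tend to zero. Therefore $P_u\to-\tau(t-1)^2$ and $v_u(0)\to\tau>0$. As $u\to0$, $\xi$ has a positive limit, so $\xi(u)=u$ has a largest root $u_0\in(0,1)$. At $u=u_0$ the function $\rho_u$ is $C^1$ near $u$, so $v_u''(u-)=0$. By (2.1), $v_u$ is then strictly concave on $(0,u)$, and $v_u(0)<0$. By continuity some $u\in(u_0,1)$ has $v_u(0)=0$, and $\xi<u$ for this $u$.

For this $u$, the function $v_u$ cannot be concave on all of $(0,u)$. It is therefore first strictly concave and then strictly convex, and so is positive on $(0,u)$. It is also positive on $(1,\infty)$. Since $P_u(0)=0<P_u(1)$, we have $P_u(t)=\tau(2dt-t^2)$ with $d>0$. The required functions are
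$$g(t)=g_u(dt)/(\tau d^2),\qquad\rho(t)=d^{2H-1}\rho_u(dt)/\tau.$$
For $t<0$ we have $g\ge0>\psi$. Lastly, $r(t,s)$ increases for $0<t<s$ and decreases for $t>s$. Thus $\psi'(p)=g'(p)>0>g'(q)=\psi'(q)$, which says that $p<1<q$. ∎

## 3. Large Errors of the Mode Estimator

Errors are measured from the mode $m_n$ of $Ef_n$. Under the conditions of Eddy's theorem $m_n-\theta=O(b_n)$, and then $m_n$ may be replaced by $\theta$ below. Since $f_n$ need not attain its supremum, $\theta_n$ may be any random variable with $f_n(\theta_n)\ge\sup f_n-b_n^2$.

**Theorem 3.1.** *Let $0<\alpha<2$. Suppose that $K$ is bounded, right continuous with left limits, zero outside $[-1,1]$, and has integral one. Suppose that it satisfies (1.1) and*
$$\int\sup_{|h|\le\eta}[K(x+h)-K(x)]^2dx\le C\eta^{2-\alpha},\qquad0<\eta\le1.\tag{3.1}$$
*Let $f$ be uniformly continuous, with a unique mode $\theta$, and $C^2$ near $\theta$ with $f''(\theta)<0$. Let $a_n\to0$, $x_n\to\infty$, and $\delta_n=x_nb_n=o(a_n)$. Then*
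$$\log P(\theta_n-m_n>\delta_n)\sim-I_\alpha x_n^{2+\alpha}.\tag{3.2}$$
*Conditionally on $\theta_n-m_n>\delta_n$, the following limits hold in probability, the second uniformly for $t$ in compact sets:*
$$\frac{\theta_n-m_n}{\delta_n}\to1,\qquad\frac{f_n(\theta_n)-f_n(m_n+t\delta_n)}{\frac12|f''(\theta)|\,\delta_n^2}\to v(1-t).\tag{3.3}$$

The kernels proportional to $(1-x^2)_+^\nu$ satisfy (3.1). By (3.3), the estimate stays within $o(\delta_n^2)$ of its maximum on the whole interval $m_n+\delta_n[1-q,1-p]$.

*Proof.* Drop the index from $a_n$ and $\delta_n$. Put $s_n=x_n^{2+\alpha}$, $k=|f''(\theta)|/2$ and $\xi_n=f_n-Ef_n$. The number $s_n$ is a constant multiple of $na^{3-\alpha}\delta^{2+\alpha}$, so $s_n=o(na^5)$.

We have $Ef_n\to f$ uniformly and $(Ef_n)''\to f''$ uniformly near $\theta$. Thus $m_n$ is unique for large $n$, it tends to $\theta$, and
$$Ef_n(m_n)-Ef_n(t)\ge c\min\{(t-m_n)^2,1\}.\tag{3.4}$$
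Moreover, uniformly on compact sets,
$$\frac{f_n(m_n+\delta t)-f_n(m_n)}{k\delta^2}=\Xi_n(t)-t^2+o(1),\qquad\Xi_n(t)=\frac{\xi_n(m_n+\delta t)-\xi_n(m_n)}{k\delta^2},$$
where the error is deterministic.

*The first step is a maximal inequality.* Let $J$ be an interval of length $\eta\le a$, and consider the functions
$$K((t-\cdot)/a)-K((t'-\cdot)/a),\qquad t,t'\in J.$$
They are bounded and have second moments at most $\sigma^2=Ca(\eta/a)^{2-\alpha}$. By (3.1), cutting $J$ into $j$ equal parts covers them by $j^2$ brackets of $L^2$ size $C\sigma j^{-H}$. Their bracketing integral is therefore at most $C\sigma$.

Lemma 3.4.2 of van der Vaart and Wellner (1996) bounds the expected supremum of the centered sums by $C(\sigma\sqrt n+1)$. Talagrand's concentration inequality (Bousquet (2002)) adds at most $C(\sigma\sqrt{ny}+y)$ outside an event of probability $e^{-y}$, for $y\ge1$. Hence
$$P\Big(\operatorname*{osc}_J\xi_n>C\sqrt{\frac{y\,\eta^{2-\alpha}}{na^{3-\alpha}}}+\frac{Cy}{na}\Big)\le e^{-y}.\tag{3.5}$$
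For $\eta=a$ the same bound holds with $\sup_J|\xi_n|$ in place of the oscillation.

*The second step is localization.* We show that, for $A\ge1$,
$$\limsup s_n^{-1}\log P(|\theta_n-m_n|>A\delta)\le-cA^{2+\alpha}.\tag{3.6}$$
Suppose $\eta/2<|\theta_n-m_n|\le\eta$, where $\delta\le\eta\le a$. By (3.4), $\xi_n(\theta_n)-\xi_n(m_n)\ge c\eta^2$. By (3.5), this has probability at most $2\exp[-c(\eta/\delta)^{2+\alpha}s_n]$. Sum over $\eta=2^{-j}a>A\delta$.

Similarly, the event $ja<|\theta_n-m_n|\le(j+1)a$ has probability at most $C\exp(-cj^4na^5)$, as long as $ja$ stays bounded. The sum over $j\ge1$ is negligible.

Outside a large compact set, $f\le\varepsilon$. Tile that region by intervals $J$ of length $a$, and let $N_J$ count the observations within distance $a$ of $J$. On $J$ we have $f_n\le\|K\|_\infty N_J/(na)$. The binomial bound $P(N_J\ge j)\le(eEN_J/j)^j$ and the inequality $\sum_JEN_J\le3n$ give
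$$P(\text{some }N_J\ge3e^2\varepsilon na)\le Ca^{-1}e^{-cna}.$$
Also $P(f_n(m_n)<f(\theta)/2)\le e^{-cna}$. Both bounds are negligible, and for small $\varepsilon$ they exclude this region. This proves (3.6).

*The third step is a large deviation principle for $\Xi_n$.* By (1.1) and polarization, $s_n\operatorname{Cov}(\Xi_n(s),\Xi_n(t))\to r(s,t)$. A linear combination $s_n\sum u_j\Xi_n(t_j)$ is a sum of independent centered terms, each bounded by
$$Cs_n/(na\delta^2)=O(a^{2-\alpha}\delta^\alpha)=o(1).$$
Its cumulant generating function at $1$, divided by $s_n$, thus tends to $\frac12\sum u_iu_jr(t_i,t_j)$. The Gärtner–Ellis theorem gives the finite-dimensional large deviation principles.

Taking $y=Ms_n$ in (3.5) shows that the oscillation of $\Xi_n$ over an interval of length $\eta$ exceeds $C\sqrt M\eta^H+o(1)$ with probability at most $e^{-Ms_n}$. This is exponential equicontinuity. Together, these two facts give a large deviation principle in the uniform norm on $[-A,A]$, whose good rate function is the supremum of the finite-dimensional ones (Arcones (2003)). Here the speed is $s_n$, and the rate of a path is the least value of $\frac12\|h\|^2$ over its extensions $h\in\mathcal H$.

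*The last step applies Theorem 2.1.* Take $A$ large. If $\delta<\theta_n-m_n\le A\delta$, then for each $\varepsilon>0$ and large $n$ the path $\Xi_n$ lies in the closed set
$$F_\varepsilon=\Big\{h:\sup_{[1,A]}(h(t)-t^2)\ge\sup_{[-A,A]}(h(t)-t^2)-\varepsilon\Big\}.$$
Since the rate function is good, its infimum over $F_\varepsilon$ tends to its infimum over $F_0$. If $h\in\mathcal H$ lies in $F_0$, with maximizer $s\ge1$, then $h_s\ge\psi$ on $[0,2]$. Therefore
$$\tfrac12\|h\|^2\ge s^{2+\alpha}I_\alpha\ge I_\alpha,$$
with equality throughout only if $s=1$ and $h_1=g$. With (3.6), this is the upper bound in (3.2).

For the lower bound take $1<s<A$ and choose $h$ with $h_s=sg$. Since $sg>\psi$ on $(0,\infty)$, the value $h(s)-s^2$ strictly exceeds the maximum of $h(t)-t^2$ on $[-A,1]$. So $\theta_n\notin m_n+\delta[-A,1]$ whenever $\Xi_n$ is near $h$. The rate of $h$ is at most $s^{4+\alpha}I_\alpha$. Use (3.6) and let $s\downarrow1$ to obtain (3.2).

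Applying (3.2) to $(1+\varepsilon)x_n$ gives the first limit in (3.3). On the part of $F_0$ outside any neighborhood of the unique minimizer, the rate has infimum greater than $I_\alpha$. Thus $\Xi_n$ converges conditionally to that minimizer, which gives the second limit. ∎

## 4. The Tail of the Asymptotic Distribution

The estimate is not exactly flat on the plateau. Its small fluctuations must remain below the maximum, and the cost of this constraint is the second term of the tail. Put $\gamma=1/(1+H)=2/(4-\alpha)$.

**Theorem 4.1.** *For $0<\alpha<2$ the limit*
$$\lambda_\alpha=-\lim_{L\to\infty}\frac1L\log E\Big[e^{-\int_0^L(1+B(t))dt};\ 1+B\ge0\text{ on }[0,L]\Big]\tag{4.1}$$
*exists and is positive and finite. With $\rho$ as in Theorem 2.1, as $x\to\infty$,*
$$\log P(T>x)=-I_\alpha x^{2+\alpha}-\Big(\lambda_\alpha\int\rho^\gamma+o(1)\Big)x^{(2+\alpha)/(4-\alpha)}.\tag{4.2}$$

For $\alpha=1$, $\lambda_1=2^{-1/3}|\zeta|$ is the lowest Dirichlet eigenvalue of $-\frac12d^2/dy^2+y$ on $(0,\infty)$, and $\int\rho^\gamma=2^{2/3}$. Both terms of (1.2) are recovered.

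The proof uses four facts about centered continuous Gaussian processes $X$.

* If the covariance is nonnegative, the probability of an intersection of events $\{X\ge u_i\text{ on }J_i\}$ is at least the product of their probabilities (Slepian (1962)).
* The same product bound holds for symmetric convex events, whatever the covariance (Royen (2014)).
* The function $u\mapsto P(X\ge u\text{ on }J)$ is log-concave (Prékopa (1973)).
* If $\|X(t)-X(s)\|_2\le\sigma|t-s|^\vartheta$ on an interval of length $L$, with $0<\vartheta\le1$, then Talagrand's small ball bound (Ledoux (1996), Chap. 7) gives
$$P(\operatorname{osc}X\le\varepsilon)\ge\exp[-C_\vartheta L(\sigma/\varepsilon)^{1/\vartheta}].\tag{4.3}$$

Suppose $X(0)=0$, $\sigma=1$, $\vartheta=H$ and $0<\kappa<H$. Apply (4.3) on each interval $[0,2^{-j}\delta N]$ and multiply the bounds by Royen's inequality. The result is
$$P\big(|X(t)|\le\varepsilon(t/N)^\kappa\text{ on }[0,\delta N]\big)\ge\exp\big[-CN\varepsilon^{-1/H}\delta^{1-\kappa/H}\big].\tag{4.4}$$

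As is usual for small ball constants (see Lifshits and Simon (2005)), we split off a smoother part of $B$. Let $\omega$ be the cubic B-spline, scaled to have support $[-1,1]$ and $\omega(0)=1$. It is nonnegative, positive definite, $C^2$, and nonincreasing on $[0,\infty)$. For a suitable $c_H$,
$$|t|^{2H}=2c_H\int_0^\infty u^{2H-1}[1-\omega(t/u)]\,du.$$
Splitting the integral at $R$ gives $B=Y-Y(0)+W$, with $Y$ and $W$ independent. Here $Y=Y_R$ is stationary with covariance
$$\Sigma(t)=c_H\int_0^Ru^{2H-1}\omega(t/u)\,du,$$
which vanishes for $|t|\ge R$. The process $W$ satisfies $W(0)=0$ and $\|W(t)-W(s)\|_2\le CR^{H-1}|t-s|$.

**Lemma 4.2.** *For $z>0$ and continuous $w$ let*
$$A_L(z,w)=E\big[e^{-z\int_0^L(Y+w)};\ Y+w\ge0\text{ on }[0,L]\big].$$
*The limit $\Lambda_R(z)=-\lim L^{-1}\log\sup_wA_L(z,w)$ exists. For each $\varepsilon>0$ there is a constant $w$ such that $A_L(z,w)\ge e^{-L(\Lambda_R(z)+\varepsilon)}$ for all large $L$. As $R\uparrow\infty$, $\Lambda_R(z)\uparrow\lambda z^\gamma$ for some $\lambda\in(0,\infty)$.*

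*Proof.* By Slepian's inequality and subadditivity, the limit
$$\Theta(y)=-\lim L^{-1}\log P(Y\ge y\text{ on }[0,L])$$
exists and is finite. We claim that, for continuous $u$ with mean $\bar u$ on $[0,L]$,
$$\pi:=P(Y\ge u\text{ on }[0,L])\le e^{-L\Theta(\bar u)}.\tag{4.5}$$
Extend $u$ periodically. By Slepian's inequality, $Y$ exceeds any given translate of this extension on $[0,nL]$ with probability at least $\pi^{n+1}$. By log-concavity the same holds for an average of translates. Averages of equally spaced translates converge uniformly to $\bar u$. So $P(Y\ge\bar u\text{ on }[0,nL])\ge\pi^{n+1}$, and letting $n\to\infty$ proves (4.5).

Put $S=\int\Sigma$ and $m(t)=\int_0^L\Sigma(t-s)ds$. Then $m\le S$ and $\int_0^Lm=SL+O(1)$. The exponential weight shifts the mean of $Y$ by $-zm$. With $u=zm-w$ this gives
$$A_L(z,w)=\exp\Big(z\int_0^Lu-\frac{z^2}2\int_0^Lm\Big)P(Y\ge u\text{ on }[0,L]).$$
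Use (4.5) for an upper bound, and take $w=zS-y$ for a lower bound. The first two assertions follow, with
$$\Lambda_R(z)=\tfrac12z^2S+\inf_y[\Theta(y)-zy].$$

Increasing $R$ adds an independent process to $Y$. Conditionally, that process can be absorbed in $w$, so $\Lambda_R$ is nondecreasing in $R$. Scaling gives $\Lambda_R(z)=z^\gamma\Lambda_{Rz^\gamma}(1)$.

To see that the limit is finite, take $w=1$ and restrict to $|Y|\le1$. By (4.3) and Royen's inequality, $\Lambda_R(1)\le C$ uniformly in $R$.

To see that it is positive, let $Y'$ be an independent copy of $Y$. Two nonnegative functions have sum at least their absolute difference, so
$$\sup_wA_1(1,w)^2\le E\exp\Big(-\int_0^1|Y-Y'|\Big)<1.$$
Unit intervals separated by distance $R$ are independent. Hence $\Lambda_R(1)>0$. ∎

**Lemma 4.3.** *Let $\rho\ge0$ be continuous on $(0,\ell]$ except at finitely many points, and let $\int t^\kappa\rho<\infty$, where $H(1-\gamma/2)\le\kappa<H$. For continuous $w$ define*
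$$Q_\beta(w)=E\big[e^{-\beta\int_0^\ell(B+w)\rho};\ B+w\ge0\text{ on }[0,\ell]\big].$$
*Let $w_\beta(t)=\beta^{-H\gamma}t^\kappa\chi(\beta^2t)$, where $\chi\ge0$ is smooth, equals 1 on $[0,\frac12]$, and vanishes on $[1,\infty)$. As $\beta\to\infty$,*
$$\lim\beta^{-\gamma}\log\sup_wQ_\beta(w)=\lim\beta^{-\gamma}\log Q_\beta(w_\beta)=-\lambda\int\rho^\gamma.$$
*If $\rho$ is integrable, the same limit holds with the constant $\beta^{-H\gamma}$ in place of $w_\beta$.*

*Proof.* Hölder's inequality shows that $\int\rho^\gamma<\infty$. Put $N=\beta^\gamma$. By self-similarity, $Q_\beta(w)$ is unchanged if the interval becomes $[0,\ell N]$, the measure $\beta\rho(t)dt$ becomes $\rho(t/N)dt$, and $w$ becomes $N^Hw(t/N)$. The first two steps use this scale.

*The first step is the upper bound.* Choose finitely many disjoint closed intervals $J_i\subset(0,\ell]$ and constants $z_i>0$ with $z_i\le\rho$ on $J_i$. For large $N$, the restrictions of $Y$ to the intervals $NJ_i$ are independent of each other and of $Y(0)$. Conditioning on $W$ and $Y(0)$ gives
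$$\sup_wQ_\beta(w)\le\prod_i\sup_wA_{N|J_i|}(z_i,w).$$
Let $N\to\infty$, then $R\to\infty$, and then let the sums $\sum|J_i|z_i^\gamma$ approach $\int\rho^\gamma$.

*The second step is a lower bound for a smooth shift.* Fix $0<\varepsilon<\frac12$. We construct a function $\eta$ of bounded support, smooth on $(0,\infty)$ and equal to $t^\kappa$ near zero, such that
$$\liminf N^{-1}\log Q_\beta(N^{-H}\eta)\ge-\lambda\int\rho^\gamma-C\varepsilon,\tag{4.6}$$
with $C$ independent of $\varepsilon$.

Divide $[0,\ell]$, at continuity points of $\rho$, into intervals $J_0=[0,\delta],J_1,\dots,J_d$. Call $J_0$ and the intervals containing discontinuities *bad*, and the others *good*. On each good interval choose a constant $z_i>\rho$. This can be done so that
$$\delta^{1-\kappa/H}+\int_{J_0}t^\kappa\rho+\sum_{\text{bad},\,i\ge1}\int_{J_i}(1+\rho)\le\varepsilon,$$
$$\sum_{\text{good}}|J_i|z_i^\gamma\le\int\rho^\gamma+\varepsilon,\qquad\sum_{\text{good}}\int_{J_i}(z_i-\rho)\le1.$$
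For the rest of this step replace $\rho$ by $z_i$ on the good intervals. This only decreases $Q_\beta$.

To handle the pinning at zero, write $B=X+U$, where
$$X(t)=Y(t)-\frac{\Sigma(t)}{\Sigma(0)}Y(0).$$
The processes $X$ and $U$ are independent and vanish at zero. Each has increments of variance at most $|t-s|^{2H}$. On $[R,\infty)$ we have $X=Y$ and $U=W-Y(0)$. For $0\le s\le t$,
$$\operatorname{Cov}(X(s),X(t))=\Sigma(t-s)-\Sigma(s)\Sigma(t)/\Sigma(0).$$
This is nonnegative because $\Sigma$ is nonincreasing, and it vanishes when $t-s\ge R$.

We can fix $R$ so that, for large $N$,
$$P\big(|U(t)|\le\varepsilon(t/N)^\kappa\text{ on }[0,\ell N]\big)\ge e^{-\varepsilon N}.\tag{4.7}$$
Indeed, use (4.4) on $[0,\delta'N]$ with $\delta'$ small. On the remaining interval it suffices that $|Y(0)|$ and $\sup|W|$ be at most $\varepsilon\delta'^\kappa/2$. The first condition has probability independent of $N$. By (4.3), the second has probability at least $\exp(-CNR^{H-1}/(\varepsilon\delta'^\kappa))$. Take $R$ large and apply Royen's inequality.

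Let $\nu_i$ be the measure $\rho(t/N)dt$ on $NJ_i$, and put $L_i=\int X\,d\nu_i$. Set $y_0(t)=\frac12(t/N)^\kappa$, and $y_i=1$ on the other bad intervals. On a good interval let $y_i$ be the constant given by Lemma 4.2 for $z_i$. Define
$$E_i=E\big[e^{-L_i-\int y_id\nu_i};\ X+y_i\ge0\text{ on }NJ_i\big].$$
For large $N$, a good interval has $E_i\ge\exp[-N|J_i|(\lambda z_i^\gamma+\varepsilon)]$. A bad interval has
$$E_i\ge e^{-2\int y_id\nu_i}P(|X|\le y_i\text{ on }NJ_i).$$
By (4.3), (4.4) and Royen's inequality, the product over bad intervals is at least $e^{-C\varepsilon N}$ for large $N$.

We now join the intervals. Let $\mu_i(t)=\operatorname{Cov}(X(t),L_i)$, and put $y=y_i+\sum_{j\ne i}\mu_j$ on $NJ_i$. A shift of the mean and Slepian's inequality give
$$\begin{aligned}E\big[e^{-\sum L_i};\,X+y\ge0\text{ on each }NJ_i\big]&=e^{\frac12\operatorname{Var}\sum L_i}\,P(X+y_i-\mu_i\ge0\text{ on each }NJ_i)\\&\ge\prod_ie^{\frac12\operatorname{Var}L_i}P(X+y_i-\mu_i\ge0\text{ on }NJ_i)\\&=\prod_iE_i\,e^{\int y_id\nu_i}.\end{aligned}\tag{4.8}$$
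Here we also used $\operatorname{Cov}(L_i,L_j)\ge0$.

The corrections $y-y_i$ vanish except within distance $R$ of the interior division points. They are bounded uniformly in $N$, since $\rho$ is bounded near those points. We can therefore choose $\eta$ of the required form, independent of $N$, so that for large $N$
$$\eta(t/N)\ge y(t)+\varepsilon(t/N)^\kappa\ \text{ on }[0,\ell N],\qquad N\int_0^\ell\eta\rho\le\sum_i\int y_i\,d\nu_i+C\varepsilon N.$$
On the intersection of the independent events in (4.7) and (4.8) we have $B(t)+\eta(t/N)\ge0$. Multiplying the two bounds proves (4.6).

*The last step changes the shift.* Return to the original scale and the original $\rho$. Suppose that $N^{-H}\eta-w$ agrees on $[0,\ell]$ with some $h\in\mathcal H$ whose norm is bounded in $\beta$. Let $\hat h$ be the associated Gaussian variable. The integrand defining $Q_\beta$ is at most one, so the Cameron–Martin formula gives
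$$Q_\beta(w)\ge e^{-N^{2/3}-\|h\|^2/2}\big[Q_\beta(N^{-H}\eta)-P(\hat h>N^{2/3})\big].$$
The last probability is at most $e^{-cN^{4/3}}$. Thus (4.6) holds for $w$ as well.

Smooth functions with compact support in $(0,\infty)$ belong to $\mathcal H$, and $\|\varphi(\cdot/s)\|=s^{-H}\|\varphi\|$. Take $\varphi(t)=t^\kappa[\chi(t/2)-\chi(t)]$ and $s_j=2^j\beta^{-2}$. By telescoping,
$$\eta(t)-t^\kappa\chi(\beta^2t)=\sum_{j\ge0,\ s_j<1}s_j^\kappa\varphi(t/s_j)+\text{a function of bounded norm}.$$
Its norm is at most $C\beta^{2(H-\kappa)}\le CN^H$. So $w=w_\beta$ is admissible.

If $\rho$ is integrable, raise $\eta$ on a short initial interval to a smooth function $\eta'$ that equals 1 near zero. This multiplies $Q_\beta$ by at least $\exp[-N\int(\eta'-\eta)\rho]$, and the integral can be made less than $\varepsilon$. The constant $w=N^{-H}$ is admissible for $\eta'$. Let $\varepsilon\to0$ to finish. ∎

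*Proof of Theorem 4.1.* Lemma 4.3 with $\rho=1$ and $\ell=1$ proves (4.1), with $\lambda_\alpha=\lambda$.

Now take $\rho$ from Theorem 2.1, take $\kappa<H$ close to $H$, and put $J=\lambda\int\rho^\gamma$. Let $\beta=x^{2-H}$, so that (4.2) reads
$$\log P(T>x)=-I_\alpha\beta^2-(J+o(1))\beta^\gamma.$$
Write $Z(t)=B(t)-t^2$. The process
$$D(t)=x^{-H}[Z(x)-Z(x-xt)]$$
has the law of $B-\beta\psi$. Shift $B$ by $\beta g$ and use $v\rho=0$. For $\ell\ge2$ this gives
$$P(D+w\ge0\text{ on }[0,\ell])=\exp\Big(-I_\alpha\beta^2+\beta\int w\rho\Big)\,Q_\beta(\beta v+w).\tag{4.9}$$

For the lower bound take $w=w_\beta$. Since $v\ge0$ and $v\rho=0$, we have $Q_\beta(\beta v+w_\beta)\ge Q_\beta(w_\beta)$. The variable $\sup_{t\ge\ell}|B(t)|/t^2$ has Gaussian tails and scales as $\ell^{H-2}$. So we can fix $\ell$ for which
$$P(D(t)<0\text{ for some }t\ge\ell)\le e^{-(I_\alpha+1)\beta^2}$$
when $\beta$ is large. By Lemma 4.3,
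$$P(D\ge0\text{ on }[\beta^{-2},\infty))\ge\exp[-I_\alpha\beta^2-(J+o(1))\beta^\gamma].$$
On this event $T>x(1-\beta^{-2})$, by uniqueness of the maximizer. Changing $x$ by a relative amount $O(\beta^{-2})$ changes $\beta^2$ by $O(1)$. The lower bound follows.

For the upper bound fix $\kappa<\kappa'<H$ and $d>3/(\kappa'-\kappa)$. By Fernique's theorem for the Hölder norm, outside an event of probability $e^{-c\beta^4}$,
$$|D(t)|\le4\beta^2|t|^{\kappa'}\quad\text{on }[-1,1].$$
If also $x\le T\le x(1+\beta^{-d})$, then $D$ attains its minimum within $\beta^{-d}$ of zero. Consequently, for $t\ge0$ and large $\beta$,
$$D(t)\ge-4\beta^2\min(t,\beta^{-d})^{\kappa'}\ge-\beta^{-1}t^\kappa.$$
Apply (4.9) with $w=\beta^{-1}t^\kappa$, and use the uniform upper bound in Lemma 4.3. We obtain
$$P\big(x\le T\le x(1+\beta^{-d})\big)\le\exp[-I_\alpha\beta^2-(J+o(1))\beta^\gamma].$$
Each interval $[x+j,x+j+1]$, $j\ge0$, is covered by a number of such cells that is polynomial in $x+j$. Summing over the cells costs a power of $x$, which is absorbed in the error term. ∎

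## 5. Concluding Remarks

The uniform kernel is a boundary case for the geometry of a large error. Measure distance from the true mode in units of the error. For $\alpha<1$ the plateau is $[\frac{1-\alpha}{1+\alpha},1]$, which shrinks to the false mode as the kernel becomes smooth. At $\alpha=1$ it joins the two modes exactly. For $\alpha>1$ it contains the true mode in its interior, and a valley separates it from the false one.

The variable $T$ is, up to sign and scale, the one-point velocity in the inviscid Burgers equation with fractional Brownian initial potential. Theorem 4.1 therefore sharpens Molchan's estimate of the velocity tail to two terms.

Some questions remain. For $\alpha>1$ the constant $I_\alpha$ is determined by the scalar equation $v_u(0)=0$ of Section 2, and we have no closed form for it. We have none for $\lambda_\alpha$ when $\alpha\ne1$. The second term in (4.2) is proved for the limit law only. Carrying it over to $\theta_n$ would presumably require a rate of convergence in (1.1).
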